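# Local Errors Do Not Accumulate in Fitted Graphical Model Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The loss of a plug-in classifier is usually bounded by the variation distance between the true and the approximating densities. This distance tends to one when many weak dependencies are ignored. We determine, up to constant factors, the largest error of a graphical model on the sets that it can use as decision regions. For Markov networks of bounded degree and strength with a zero-free partition function, it is the *largest* local error plus the Euclidean error in the retained marginals. The second term vanishes when those marginals are fitted. Under these conditions a fitted decomposable Bayesian network classifier is within $O(\varepsilon)$ of the best classifier with the same structure, whatever the number of features. Here $\varepsilon$ is the strength per feature of the omitted interactions. If these are common to the classes, the same holds with respect to the Bayes classifier. The order $\varepsilon$ is optimal.

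**Keywords:** Bayesian networks, plug-in classifier, discriminative learning, smoothing inequality, zero-free partition function

## 1. Introduction

A plug-in classifier $\hat c_{\hat B}$ applies Bayes' rule to approximations $\hat f(x|c)$ and $\hat P(c)$ of the class conditional densities and the class probabilities. Ekdahl and Koski (2006) ask how much it loses against the Bayes classifier $\hat c_B$. They start from the inequality of Van Ryzin (1966) and Glick (1972),

$$P(\hat c_B(X)=C)-P(\hat c_{\hat B}(X)=C)\le\sum_c\sum_x\big|P(c)f(x|c)-\hat P(c)\hat f(x|c)\big|. \tag{1}$$

They localize it to the approximated factors of a Bayesian network, and they point to high-dimensional feature vectors as the unresolved case.

In that case (1) says little. If each of $d$ features takes part in an omitted interaction of strength $\varepsilon$, its right hand side is typically of order $\min(1,\varepsilon\sqrt d)$. Sharper estimates of the variation distance, such as those of Daskalakis and Pan (2017), cannot help, since the distance itself is that large.

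A classifier, however, can use only certain sets as decision regions, namely those cut out by sums of the terms that its model retains. We show, under a standard type of mixing condition, that the largest error on these sets is of the exact order

$$\min\big(1,\ \text{largest local error}+\text{Euclidean error in the retained marginals}\big),$$

with constants free of $d$ (Theorem 14). Errors in what the model retains accumulate, while errors in what it omits do not. Fitting the tables of a decomposable network makes the Euclidean term zero. Hence no other choice of tables improves the probability of correct classification by more than $O(\varepsilon)$ (Theorem 16). This covers Naïve Bayes, Markov chains of any fixed order, and tree approximations (Chow and Liu, 1968; Friedman et al., 1997) that satisfy the mixing condition. The omitted interactions may have any range and may differ between the classes.

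Earlier explanations of the success of such classifiers concern mainly Naïve Bayes. They treat special concepts (Domingos and Pazzani, 1997), concentrated densities (Rish et al., 2001; Ekdahl and Koski, 2006), two binary features (Kuncheva and Hoare, 2008), or Gaussian classes with a common covariance (Bickel and Levina, 2004). Zhang (2004) argues that dependencies common to the classes cancel, and Corollary 17 gives this idea a quantitative form. Discriminative training is known to be asymptotically at least as good as fitting (Ng and Jordan, 2002; Roos et al., 2005). We know of no earlier bound on that gap which is free of $d$ and covers discrete networks with retained dependence.

The difficulty is to treat all weights in a discriminant function at once. Comparison theorems for Gibbs measures (Rebeschini and van Handel, 2014) control local events. Normal approximation (see, for example, Garoni and Perez, 2026) leaves a remainder that does not vanish with $\varepsilon$, and it fails for weights of very different sizes. Results on bounded independence (Diakonikolas et al., 2010) need matching marginals of an order that grows with the accuracy. Gopalan et al. (2015) pass from Fourier transforms to halfspaces at the price of a factor polynomial in $d$. Our main tool, Theorem 8, makes this passage with no such factor and no remainder when the transforms decay.

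Its proof uses Arak's principle that a large concentration function forces arithmetic structure, which was developed for sums of independent variables (Arak and Zaitsev, 1988). We use it in the elementary form with dissociated sets found in Tao and Vu (2009). Other borrowed devices are credited where they occur.

## 2. Organization

Section 3 contains the definitions and Section 4 gives networks that satisfy the mixing condition. Section 5 proves the smoothing inequality and can be read on its own. Section 6 verifies its hypothesis for networks, and Section 7 determines the error on decision regions. Section 8 derives the bounds for classifiers and shows what fails without their hypotheses.

## 3. Notation, Networks and Decision Regions

The feature vector $X$ takes values in $\mathcal X=\times_{i=1}^d\mathcal X_i$, where $\mathcal X_i=\{0,\dots,r_i-1\}$ and $2\le r_i\le r$. In examples with binary features we write the values as $\pm1$. The class $C$ takes values in $\{1,\dots,k\}$, $k\ge2$, with probabilities $P(c)>0$. Ties between classes go to the smallest label. For a density $f$ on $\mathcal X$ we write $f_A$ for the marginal of $X_A$, and $f(R)$ for the probability of a set $R$.

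**Definition 1** *A potential is a family $\Phi=(\Phi_A)_{1\le|A|\le q}$ of real or complex functions $\Phi_A(x_A)$. We put*

$$\Phi(x)=\sum_A\Phi_A(x_A),\qquad \|\Phi\|=\max_i\sum_{A\ni i}\|\Phi_A\|_\infty .$$

*For a density $g$ and a real potential $\Phi$, the density proportional to $ge^{\Phi}$ is denoted by $g^\Phi$.*

Thus $\|\Phi\|$ is a strength per feature. If $f\propto e^{\Phi}$, then directly from the definition

$$f(x_B\,|\,x_{B^c})\ge\big(re^{2\|\Phi\|}\big)^{-|B|}. \tag{2}$$

Let $\Gamma$ be a graph on the features with degrees at most $\Delta$, and let $q\ge\Delta+1$. The set of neighbors of $i$ is $N(i)$, and $N[i]=N(i)\cup\{i\}$. A clique is any nonempty complete set.

**Definition 2** *A network on $\Gamma$ is a density $g\propto e^{\Psi}$, where $\Psi$ is a real potential carried by the cliques of $\Gamma$ and $\|\Psi\|\le\beta$. It is regular, with parameter $\delta\in(0,1]$, if*

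$$Z(\Phi):=E_g\,e^{\Phi(X)}\ne0\quad\text{for every complex potential with }\|\Phi\|\le\delta .$$

Regularity expresses the absence of a phase transition near $g$. It is a variant of the complete analyticity of Dobrushin and Shlosman (1987).

The letters $K$ and $\kappa$ denote positive constants that may change from line to line. They depend only on $r,q,\Delta,\beta,\delta$, and on $\ell$ or $k$ where these occur. **They never depend on $d$.**

A *structure* $\mathcal E$ is a family of cliques of $\Gamma$ that contains all singletons and is closed under taking nonempty subsets. It lists what the model retains. A *pattern* is a pair $m=(A,a)$ with $A\in\mathcal E$ and $a\in\times_{i\in A}(\mathcal X_i\setminus\{0\})$. Put $T_m(x)=1[x_A=a]$, and collect these indicators in a vector $T(x)\in\{0,1\}^M$.

Each feature belongs to at most $L=2^\Delta r^{\Delta+1}$ patterns, so the potential $w\cdot T$ has norm at most $L\|w\|_\infty$. Dot products are bilinear throughout.

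The real functions $S=\text{const}+w\cdot T$ form the space $\mathcal V$ of all sums of functions of $x_A$, $A\in\mathcal E$. Let $a^B$ equal $a$ on $B$ and $0$ elsewhere. For $m=(A,a)$ and any $i\in A$, Möbius inversion gives

$$w_m=\sum_{B\subseteq A\setminus\{i\}}(-1)^{|A|-1-|B|}\big(S(a^{B\cup\{i\}})-S(a^B)\big). \tag{3}$$

**Definition 3** *A decision region of order $\ell$ is an intersection of at most $\ell$ sets $\{S>0\}$ with $S\in\mathcal V$. We put*

$$D_\ell(f,g)=\max_R|f(R)-g(R)|,\qquad \eta(f,g)=\|E_fT-E_gT\|_2,$$

*where $R$ runs over the decision regions of order $\ell$.*

The number $\eta$ is zero exactly when $f_A=g_A$ for all $A\in\mathcal E$. Since $\mathcal X$ is finite, sets $\{S\ge0\}$ are decision regions of order one as well.

## 4. Examples of Regular Networks

The following criterion is proved in Appendix A.

**Proposition 4** *Let $\log g$ be a sum of functions of single features and of interaction terms. Suppose that each interaction term involves at most $q_0$ features and has modulus at most $J$, and that each feature occurs in at most $\nu$ of them, where $q_0\ge2$ and $\nu\ge1$. If*

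$$(\nu-1)(q_0-1)\tanh J<1,$$

*then $Z(\Phi)\neq0$ for $\|\Phi\|\le\delta$, where $\delta>0$ depends only on $\nu,q_0,J,q$.*

**Example 1** Networks with independent features are regular. So are networks made of independent blocks of bounded size, since then $\nu=1$.

**Example 2** A Markov chain of order $n$, homogeneous or not, whose initial and transition probabilities are bounded away from zero is regular. To see this, merge the features into consecutive blocks of length $n$. Then $\nu=q_0=2$, and the condition holds for every finite $J$. Merging increases the norm of a potential by at most a factor $n$. Thus the retained dependence need not be weak.

**Example 3** A pairwise network on a tree, or on any graph of degree at most $\Delta$, is regular if $(\Delta-1)\tanh J<1$. For Ising interactions this is the classical uniqueness threshold of the regular tree.

The next example shows what kind of guarantee is possible.

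**Example 4** Take two equally likely classes with $f(x|c)\propto\exp(\pm\varepsilon\sum_jx_{2j-1}x_{2j})$. As $\varepsilon^2d\to\infty$, the Bayes classifier is correct with probability tending to one. Naïve Bayes sees two uniform densities and is correct with probability $1/2$. A bound free of $d$ must therefore either compare with classifiers of the same structure or restrict how the omitted terms differ between classes. We prove bounds of both kinds.

## 5. A Smoothing Inequality without Remainder

Fix $p\in\mathbb R^M$, $b>0$ and an integer $\ell\ge1$. In this section constants depend only on $b$ and $\ell$. For $\omega\in\mathbb R^M$, let $|\omega|_*$ be the Euclidean distance from $\omega$ to $(2\pi\mathbb Z)^M$. For $v\in\mathbb C^M$ put

$$\chi_{\omega,v}(y)=\exp\big(\mathrm i\,\omega\cdot y+v\cdot(y-p)\big),\qquad y\in\{0,1\}^M .$$

**Definition 5** *A function $h$ on $\{0,1\}^M$ has cost $(A,B)$ if $h=\int\chi_{\omega,v}\,d\rho$ for a complex measure $\rho$ on $\{(\omega,v):\|v\|_2\le1/\ell\}$ such that*

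$$\int d|\rho|\le A,\qquad \sup_{\omega'}\int e^{-b|\omega+\omega'|_*^2}\,d|\rho|\le B .$$

Costs add over sums and integrals. One may always take $B=A$. Multiplication by $e^{\mathrm iU}$, with $U$ real and affine, does not change a cost.

Put $\mu=(1-e^{-b\pi^2})/\pi^2<1/2$. Let $\zeta_1,\dots,\zeta_M$ be independent, each the difference of two independent Bernoulli($\mu$) variables. Then $\operatorname{Var}\zeta_m\le1/2$. For $|u|\le\pi$ we have $e^{-bu^2}\le1-\mu u^2\le Ee^{\mathrm iu\zeta_m}$, and hence

$$e^{-b|\omega|_*^2}\le Ee^{\mathrm i\omega\cdot\zeta}. \tag{4}$$

For $a\in\mathbb R^M$ define $Q_a(\tau)=\sup_uP(|a\cdot\zeta-u|\le\tau)$.

We use the inequality of Esseen (1968). For independent $Y_m$ with independent copies $Y_m'$, it bounds $\sup_uP(|\sum Y_m-u|\le\tau)$ by an absolute constant times $\big(\sum E\min(1,(Y_m-Y_m')^2/\tau^2)\big)^{-1/2}$. In our case it gives

$$\sum_m\min(1,a_m^2/\tau^2)\le KQ_a(\tau)^{-2}. \tag{5}$$

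Fix a smooth function $\varphi$ equal to $0$ on $(-\infty,-1]$, to $1/2$ on $[-1/2,1/2]$, and to $1$ on $[1,\infty)$. Then $\psi(u)=\varphi(2u)-\varphi(u)$ vanishes unless $1/4\le|u|\le1$.

**Lemma 6** *Let $a\in\mathbb R^M$.*

*(i) For all real $t$ and $\tau>0$, the function $\psi((a\cdot y-t)/\tau)$ has cost $(K,KQ_a(\tau))$.*

*(ii) Let $\vartheta$ be $\varphi$ or $\psi$, let $U$ be real and affine, and let $Y=a\cdot(y-p)$. Then $\vartheta(U+Y)-\vartheta(U)$ has cost $(K\|a\|_2,K\|a\|_2)$.*

**Proof** (i) Write $\psi(u)=\int\hat\psi(\xi)e^{\mathrm i\xi u}d\xi$, where $|\hat\psi(\xi)|\le K/(1+\xi^2)$. This gives a representation with $\omega=\xi a/\tau$, $v=0$ and total mass at most $K$.

Let $\Lambda$ be the convolution of the Fejér and Cauchy densities. Its Fourier transform is supported in $[-1,1]$, and $|\hat\psi|\le K\Lambda$. By (4),

$$\int|\hat\psi(\xi)|\,e^{-b|\xi a/\tau+\omega'|_*^2}d\xi\le K\,E\Big[e^{\mathrm i\omega'\cdot\zeta}\int\Lambda(\xi)e^{\mathrm i\xi a\cdot\zeta/\tau}d\xi\Big]\le KP(|a\cdot\zeta|\le\tau).$$

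(ii) We may assume $a\neq0$. We first show that $e^{\mathrm iY}-1$ has a representation of mass at most $4\ell\|a\|_2$. If $\|a\|_2\ge1/(2\ell)$, its two terms give one of mass $2$. Otherwise put $\varrho=1/(\ell\|a\|_2)>2$. Cauchy's formula

$$e^{\mathrm iY}-1=\frac1{2\pi\mathrm i}\oint_{|z|=\varrho}\frac{\chi_{0,\mathrm iza}}{z(z-1)}\,dz$$

gives one of mass at most $1/(\varrho-1)\le2\ell\|a\|_2$.

Now write $\vartheta'(u)=\int\gamma(\xi)e^{\mathrm i\xi u}d\xi$ with $\gamma$ integrable, and apply this to $\xi a$ in

$$\vartheta(U+Y)-\vartheta(U)=\int\gamma(\xi)\,e^{\mathrm i\xi U}\,\frac{e^{\mathrm i\xi Y}-1}{\mathrm i\xi}\,d\xi .\qquad\blacksquare$$

A halfspace may involve arbitrarily many scales, so the costs in (i) cannot simply be added. The next proof shows that few scales matter at each level of concentration.

**Lemma 7** *The indicator of a halfspace of $\{0,1\}^M$ is a finite sum $\sum_{j\ge1}h_j$, where $h_j$ has cost $(Kj^2,Kj^22^{-j})$.*

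**Proof** Constants are trivial. Otherwise write the halfspace as $\{U>0\}$, where $U=a\cdot y-t$, $\|a\|_2=1$, and $U$ has no zero on the cube. For a large integer $s$, telescoping gives

$$1[U>0]=\varphi(U)+\sum_{\tau\in\{1,1/2,\dots,2^{-s}\}}\psi(U/\tau).$$

Lemma 6(ii), applied at the constant $a\cdot p-t$, shows that $\varphi(U)$ has cost $(K,K)$. We add it to $h_1$. Apart from this, let $h_j$ be the sum of the terms whose scale $\tau$ satisfies $2^{-j}<Q_a(\tau)\le2^{1-j}$.

Fix $j$ for which there are such scales, and let $\tau_0$ be the smallest. By (5) there is an integer $N$ with

$$\sum_m\min(1,a_m^2/\tau_0^2)\le N,\qquad 4^j\le N\le K4^j .$$

At most $Kj$ of the scales are below $100N\tau_0$, and each contributes $(K,K2^{-j})$ by Lemma 6(i). Call the remaining scales of $h_j$ coarse.

*Step 1: removing the small weights.* Write $a=a'+a''$, where $a'$ contains the entries of modulus greater than $\tau_0$. Then $a'$ has at most $N$ nonzero entries and $\|a''\|_2\le\tau_0\sqrt N$. Put

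$$U'=U-a''\cdot(y-p)=a'\cdot y-t'.$$

By Lemma 6(ii), the differences $\psi(U/\tau)-\psi(U'/\tau)$ at the coarse scales have representations of total mass at most $K\|a''\|_2\sum_\tau\tau^{-1}\le K2^{-j}$.

At a coarse scale, Chebyshev's inequality gives $P(|a''\cdot\zeta|\le\tau)\ge1/2$. By independence,

$$Q_{a'}(\tau)\le2Q_a(2\tau)\le4Q_a(\tau).$$

Thus each $\psi(U'/\tau)$ has cost $(K,K2^{-j})$. It remains to show that at most $Kj^2$ of these functions are not identically zero on the cube.

*Step 2: the structure of the large weights.* Let $I$ be a maximal set of indices such that the $2^{|I|}$ subset sums of $(a_m)_{m\in I}$ are pairwise more than $2\tau_0$ apart. Condition on all the Bernoulli variables except the first one in each $\zeta_m$, $m\in I$. At most one outcome of these puts $a\cdot\zeta$ in a given interval of length $2\tau_0$. Hence

$$2^{-j}<Q_a(\tau_0)\le(1-\mu)^{|I|},$$

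and so $|I|\le Kj$.

Let $\mathcal G(n)$ be the set of sums $\sum_{m\in I}n_ma_m$ with integers $|n_m|\le n$. By maximality, every $a_m$ is within $2\tau_0$ of $\mathcal G(1)$. Therefore every value of $a'\cdot y$ is within $2N\tau_0$ of $\mathcal G(N)$.

*Step 3: counting the scales.* Suppose that $\tau$ is coarse and $\psi(U'/\tau)\not\equiv0$. Since $2N\tau_0\le\tau/50$, the set $\mathcal G(N)-t'$ contains a number of modulus between $\tau/5$ and $6\tau/5$.

Keep every fourth such scale, and let $n$ be the number kept. The moduli of the corresponding numbers grow by a factor greater than $2$ at each step, so their $2^n$ subset sums are distinct. These sums lie in $\mathcal G(nN)-\{0,t',\dots,nt'\}$. Consequently

$$2^n\le(n+1)(2nN+1)^{|I|}.$$

Taking logarithms gives $n\le Kj(j+\sqrt n)$, and so $n\le Kj^2$. ■

**Theorem 8** *Let $\sigma$ be a signed measure on $\{0,1\}^M$ such that*

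$$\Big|\int\chi_{\omega,v}\,d\sigma\Big|\le e^{-b|\omega|_*^2}\quad\text{for all }\omega\in\mathbb R^M\text{ and }v\in\mathbb C^M\text{ with }\|v\|_2\le1 .$$

*Then $|\sigma(R)|\le K$ for every intersection $R$ of $\ell$ halfspaces, where $K$ depends only on $b$ and $\ell$.*

**Proof** Expand each of the $\ell$ indicators by Lemma 7, and note that $\chi_{\omega,v}\chi_{\omega',v'}=\chi_{\omega+\omega',v+v'}$. Consider a product of pieces with indices $j_1,\dots,j_\ell$. Use the second component of the cost for a piece of largest index and the first component for the others. The integral of the product is then at most $K^\ell(j_1\cdots j_\ell)^22^{-\max_n j_n}$ in modulus. Summing,

$$|\sigma(R)|\le\Big(K\sum_{j\ge1}j^22^{-j/\ell}\Big)^\ell.\qquad\blacksquare$$

## 6. Bounding the Transforms of a Regular Network

In this section $g$ is a regular network. For a complex potential with $\|\Phi\|\le\delta$ and for $w\in\mathbb C^M$, put

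$$\langle h\rangle_\Phi=\frac{E_g[he^\Phi]}{Z(\Phi)},\qquad p(\Phi)=\langle T\rangle_\Phi,\qquad F(\Phi,w)=\frac{Z(\Phi+w\cdot T)}{Z(\Phi)}\,e^{-w\cdot p(\Phi)} .$$

For real $\Phi$, the function $F(\Phi,\cdot)$ is the centered moment generating function of $T$ under $g^\Phi$. The first lemma derives bounds on influences from the absence of zeros, as in Chen et al. (2021).

**Lemma 9** *Let $h=1[x_B=y]$ with $1\le|B|\le q$. If $\|\Phi\|\le\delta/2$, then $|\langle h\rangle_\Phi|\le4/\delta$. If $\|\Phi\|\le\delta/4$, then for every potential $\Theta$ and every $w\in\mathbb C^M$,*

$$\Big|\frac{d}{dt}\langle h\rangle_{\Phi+t\Theta}\Big|_{t=0}\le\frac{16}{\delta^2}\|\Theta\|,\qquad \Big|\frac{d^2}{dt^2}\log Z(\Phi+tw\cdot T)\Big|_{t=0}\le K\|w\|_2^2 . \tag{6}$$

**Proof** We have $Z(\Phi+th)=Z(\Phi)\big(1+(e^t-1)\langle h\rangle_\Phi\big)$, and this is nonzero for $|t|\le\delta/2$. The values of $e^t-1$ cover the disc of radius $\delta/4$ about zero, which proves the first claim. Cauchy's estimate then gives the first part of (6).

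Apply it with $h=T_m$ and $\Theta=u\cdot T$, where the entries of $u$ have modulus one. It follows that the Hessian of $w\mapsto\log Z(\Phi+w\cdot T)$ at zero has absolute row sums at most $16L/\delta^2$. The Hessian is symmetric, so the second part follows. ■

**Lemma 10** *If $\|\Phi\|\le\delta/8$ and $\|w\|_\infty\le5$, then $|F(\Phi,w)|\le e^{K\|w\|_2^2}$.*

**Proof** Write $w=w'+w''$, where $w'$ contains the entries of modulus greater than $\delta/(8L)$. Their number $n$ is at most $K\|w\|_2^2$. The segment from $\Phi$ to $\Phi_1=\Phi+w''\cdot T$ stays in the ball of radius $\delta/4$. Taylor's formula and (6) give $|F(\Phi,w'')|\le e^{K\|w\|_2^2}$.

The polynomial

$$W(t)=\Big\langle\prod_m\big(1+t(e^{w'_m}-1)T_m\big)\Big\rangle_{\Phi_1}$$

has degree at most $n$, and $W(0)=1$. Since $1+uT_m=e^{T_m\log(1+u)}$ for small $u$, regularity shows that $W$ has no zero in a disc $|t|\le\kappa$. Factoring $W$ gives $|W(1)|\le(1+1/\kappa)^n$. Finally,

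$$F(\Phi,w)=F(\Phi,w'')\,W(1)\,e^{-w'\cdot p(\Phi)},$$

and $|w'\cdot p(\Phi)|\le20n/\delta$ by Lemma 9. ■

The next proof combines the conditioning argument of Dobrushin and Tirozzi (1977) with the auxiliary variables of Edwards and Sokal (1988). It also uses the inequality of Finner (1992): if $H_i\ge0$ are functions of independent variables, each of which enters at most $q$ of the $H_i$, then $E\prod_iH_i\le\prod_i(EH_i^q)^{1/q}$.

**Lemma 11** *Let $f\propto e^\Theta$, where $\Theta$ is a real potential with $\|\Theta\|\le\beta':=\beta+L+1$. Then $|E_fe^{\mathrm i\omega\cdot T}|\le e^{-\kappa|\omega|_*^2}$ for all $\omega\in\mathbb R^M$.*

**Proof** By periodicity let $\omega\in[-\pi,\pi]^M$, and put $S=\omega\cdot T$. Let $\alpha_i$ be the largest $|\omega_m|$ among the patterns containing $i$. By (3), there is a state $y^i$ of $N(i)$ at which some change of $x_i$ changes $S$ by an amount at distance at least $2^{-\Delta}\alpha_i$ from $2\pi\mathbb Z$.

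We have $\sum_i\alpha_i^2\ge\|\omega\|_2^2/L$. Color the features with $\Delta^2+1$ colors so that features of equal color are at distance at least three. Some color class $I$ then satisfies $\sum_{i\in I}\alpha_i^2\ge\kappa\|\omega\|_2^2$.

Add constants to the terms of $\Theta$ so that $\Theta_A\ge0$ and $\sum_{A\ni i}\Theta_A\le2\beta'$. Given $X$, mark each set $A$ independently with probability $1-e^{-\Theta_A(X)}$. The joint law of $X$ and the marks is proportional to $\prod_{A\text{ marked}}(e^{\Theta_A(x)}-1)$. Call a feature free if it lies in no marked set.

Condition on the marks and on all features except the free ones in $I$. These are then independent and uniform. Moreover $S$ is additive in them, since no clique contains two members of $I$. An average of at most $r$ unit complex numbers, two of which form an angle $u\in[0,\pi]$, has modulus at most $1-\kappa u^2$. Thus

$$|E_fe^{\mathrm iS}|\le E\prod_{i\in I}\big(1-\kappa\alpha_i^2\,1[X_{N(i)}=y^i]\,1[i\text{ free}]\big),$$

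where $\kappa$ is so small that all factors lie in $[0,1]$.

Given $X$, each feature is free with probability at least $e^{-2\beta'}$, and each mark enters at most $q$ factors. Finner's inequality therefore lets us delete the indicators $1[i\text{ free}]$, at the price of replacing $\kappa$ by $\kappa e^{-2\beta'}/q$.

The sets $N(i)$, $i\in I$, are disjoint. Applying (2) to them one at a time bounds the remaining expectation by $\prod_{i\in I}(1-\kappa\alpha_i^2)$, with a smaller $\kappa$. This proves the claim. ■

**Lemma 12** *There is a constant $\varepsilon_0\in(0,\delta/8]$ with the following property. Let $\Phi$ be real with $\varepsilon=\|\Phi\|\le\varepsilon_0$. Let $w=\mathrm i\omega+v$, where $\omega\in[-\pi,\pi]^M$ and $\|v\|_2\le1$. Then*

$$|F(\Phi,w)|\le Ke^{-\kappa\|\omega\|_2^2},\qquad |F(\Phi,w)-F(0,w)|\le K\varepsilon\,e^{-\kappa\|\omega\|_2^2}.$$

**Proof** Write $\Phi=(8\varepsilon/\delta)\Theta$ with $\Theta$ real and $\|\Theta\|=\delta/8$. The function $u(z)=F(z\Theta,w)$ is analytic on the closed unit disc. By Lemma 10 it satisfies $\log|u|\le K(1+\|\omega\|_2^2)$ there.

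For real $z\in[-1,1]$, let $f=g^{z\Theta+\operatorname{Re}v\cdot T}$. Lemmas 10 and 11 give

$$|u(z)|=F(z\Theta,\operatorname{Re}v)\,\big|E_fe^{\mathrm i(\omega+\operatorname{Im}v)\cdot T}\big|\le Ke^{-\kappa\|\omega\|_2^2},$$

because $|\omega+\operatorname{Im}v|_*^2\ge\|\omega\|_2^2/2-1$.

In the upper or lower half disc, let $H(z)$ be the harmonic measure of the semicircle seen from $z$. Since $\log|u|$ is subharmonic,

$$\log|u(z)|\le K+\big((K+\kappa)H(z)-\kappa\big)\|\omega\|_2^2 .$$

Now $H(z)\to0$ as $z\to0$. Hence $|u(z)|\le Ke^{-\kappa\|\omega\|_2^2/2}$ on a disc of constant radius $z_0\le1$. Take $\varepsilon_0=\delta z_0/16$. Cauchy's estimate for $u'$ on $[0,8\varepsilon/\delta]$ completes the proof. ■

## 7. The Error on Decision Regions

In the first theorem the potential $\Phi$ need not be carried by $\Gamma$. Every feature may interact with all the others.

**Theorem 13** *Let $g$ be a regular network and $f=g^\Phi$, where $\Phi$ is a real potential. Then for every structure $\mathcal E$,*

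$$D_\ell(f,g)\le K\big(\|\Phi\|+\eta(f,g)\big).$$

**Proof** Put $\varepsilon=\|\Phi\|$, $\eta=\eta(f,g)$ and $p=p(0)$. We may assume $0<\varepsilon\le\varepsilon_0$ and $\eta\le1$. For $w=\mathrm i\omega+v$ as in Lemma 12,

$$E_f\chi_{\omega,v}(T)-E_g\chi_{\omega,v}(T)=e^{\mathrm i\omega\cdot p}\Big(e^{w\cdot(p(\Phi)-p)}F(\Phi,w)-F(0,w)\Big).$$

The vector $p(\Phi)-p$ is real and has length $\eta$, so

$$|e^{w\cdot(p(\Phi)-p)}-1|\le e(1+\|\omega\|_2)\eta .$$

By Lemma 12, the difference of the expectations has modulus at most $K(\varepsilon+\eta)e^{-\kappa|\omega|_*^2}$. By periodicity this holds for every $\omega\in\mathbb R^M$. Apply Theorem 8 to the difference of the two laws of $T$, divided by $K(\varepsilon+\eta)$. ■

When the omitted interactions also have bounded degree, we may include them in $\Gamma$ while leaving them out of $\mathcal E$. The bound can then be reversed for every pair of densities. Define the largest local error by

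$$\lambda(f,g)=\max_i\|f_{N[i]}-g_{N[i]}\|_1 .$$

**Theorem 14** *Let $f$ and $g$ be networks on $\Gamma$, with $g$ regular. Write $\lambda=\lambda(f,g)$ and $\eta=\eta(f,g)$. Then for every structure $\mathcal E$,*

$$\kappa\min(1,\lambda+\eta)\le D_1(f,g)\le D_\ell(f,g)\le K\min(1,\lambda+\eta).$$

**Proof** Expand $\log(f/g)$ in the patterns of all cliques of $\Gamma$. If $x$ and $x'$ differ only at $i$, the Markov property gives

$$f(x)/f(x')=f_{N[i]}(x_{N[i]})/f_{N[i]}(x'_{N[i]}),$$

and likewise for $g$. These local probabilities are at least $\kappa$ by (2). By (3), every coefficient is therefore at most $K\lambda$ in modulus. So $f=g^\Phi$ with $\varepsilon=\|\Phi\|\le K\lambda$, and Theorem 13 gives the upper bound.

Each event $\{x_B=y\}$ equals $\{\sum_{i\in B}1[x_i=y_i]>|B|-1/2\}$, which is a decision region of order one. Hence

$$\lambda\le KD_1,\qquad\varepsilon\le KD_1 . \tag{7}$$

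It remains to prove $\min(1,\eta)\le KD_1$. By (7) we may assume $\varepsilon\le\varepsilon_0$, and we may also assume $\eta>0$.

Put $a=(p(\Phi)-p(0))/\eta$ and $Y=a\cdot(T-p(0))$. Then $E_gY=0$ and $E_fY=\eta$. By (6), both variances are at most a constant $K_1$. If $\eta^2\ge16K_1$, Chebyshev's inequality applied to $\{Y>\eta/2\}$ gives $D_1\ge1/2$.

Otherwise $\eta$ is bounded. For $0<\xi\le1$, Lemma 12 gives

$$E_fe^{\mathrm i\xi Y}-E_ge^{\mathrm i\xi Y}=(e^{\mathrm i\xi\eta}-1)E_ge^{\mathrm i\xi Y}+O(\varepsilon)=\mathrm i\xi\eta\,(1+O(\xi))+O(\varepsilon).$$

For a small constant $\xi_0$ and $\xi\in[\xi_0,2\xi_0]$, the imaginary part is at least $\xi_0\eta/2-K\varepsilon$. Let $\vartheta(u)$ be the average of $\sin\xi u$ against a fixed smooth probability density supported in this interval. Then $\vartheta'$ is integrable, and

$$\xi_0\eta/2-K\varepsilon\le E_f\vartheta(Y)-E_g\vartheta(Y)=\int\vartheta'(u)\big(f(Y>u)-g(Y>u)\big)du\le KD_1 .$$

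Together with (7), this gives $\eta\le KD_1$. ■

If $\mathcal E$ contains all cliques, then $\{f>g\}$ is a decision region and $D_1$ is the variation distance. If instead $g$ reproduces the marginals of $f$ on a smaller structure, then $D_\ell$ is of the order of the error on a single neighborhood.

## 8. Fitted Bayesian Networks in Classification

Let $G$ be a directed acyclic graph, common to the classes, in which the parents $\mathrm{pa}(i)$ of each node are pairwise adjacent. Such graphs are called perfect. They describe the decomposable models, which include the empty graph, rooted trees and Markov chains of any order. Let $\Gamma$ be the skeleton of $G$, with degrees at most $\Delta$, and let $\mathcal E$ consist of all its cliques.

**Definition 15** *The fit of a positive density $h$ is $h^G(x)=\prod_ih(x_i|x_{\mathrm{pa}(i)})$. A $G$-classifier is a rule $\hat c(x)=\arg\max_cS_c(x)$ with $S_1,\dots,S_k\in\mathcal V$.*

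Every Bayesian network classifier on $G$ with positive tables is a $G$-classifier, however it was trained. So is every linear classifier in $T(x)$.

We need two standard facts. First, $h^G$ has the same clique marginals as $h$. This follows by induction in a topological order, since each parent set is a clique or empty, and each clique lies in the family of its last node.

Second, $g^G=g$ for a network $g$ on $\Gamma$. Indeed, $\log(g/g^G)$ belongs to $\mathcal V$ and so has the same mean under both densities. The two Kullback–Leibler divergences between them therefore sum to zero.

**Theorem 16** *Suppose that $f(\cdot|c)=g_c^{\Phi_c}$, where each $g_c$ is a regular network on $\Gamma$ and $\|\Phi_c\|\le\varepsilon$. Let $\hat c_{\hat B}$ be the plug-in classifier for $\hat f(\cdot|c)=h_c^G$ and $\hat P(c)>0$, where the $h_c$ are positive densities. Put $\eta_c=\eta(f(\cdot|c),h_c)$. Then every $G$-classifier $\hat c$ satisfies*

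$$P(\hat c(X)=C)-P(\hat c_{\hat B}(X)=C)\le K\varepsilon+K\sum_cP(c)\eta_c+2\sum_c|P(c)-\hat P(c)| . \tag{8}$$

*In particular, if the true class probabilities and the true tables $f(x_i|x_{\mathrm{pa}(i)},c)$ are plugged in, the right hand side is $K\varepsilon$.*

**Proof** Fix a class and drop its index. We claim that

$$D_{k-1}(f,h^G)\le K(\varepsilon+\eta). \tag{9}$$

We may assume that $\varepsilon+\eta$ is below a small constant. By (6), the clique marginals of $f$ and $g$ differ by at most $K\varepsilon$. Those of $f$ and $h$ differ by at most $K\eta$, since the indicator of a state of a clique is a signed sum of boundedly many of the functions $1,T_m$. The clique marginals of $g$ are at least $\kappa$ by (2).

As $g=g^G$, we obtain $h^G=g^\Theta$ with

$$\Theta(x)=\sum_i\log\frac{h(x_i|x_{\mathrm{pa}(i)})}{g(x_i|x_{\mathrm{pa}(i)})},\qquad\|\Theta\|\le K(\varepsilon+\eta)\le\delta/2 .$$

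So $h^G$ is a regular network with parameters $\beta+1$ and $\delta/2$. Moreover $f=(h^G)^{\Phi-\Theta}$ and $\eta(f,h^G)=\eta$. Theorem 13 now gives (9).

For a $G$-classifier, each set $\{\hat c=c\}$ is a decision region of order $k-1$. By (9), its probabilities of correct classification under the true model and under the fitted model differ by at most

$$K\varepsilon+K\sum_cP(c)\eta_c+\sum_c|P(c)-\hat P(c)| .$$

Apply this to $\hat c$ and to $\hat c_{\hat B}$. The latter is a $G$-classifier and is optimal under the fitted model, which proves (8). ■

The proof also shows that the accuracy predicted by the fitted model is correct to the same order.

Estimated tables are covered too. Let $h_c$ be the empirical density of $n$ independent samples from class $c$, mixed with the uniform density with weight $1/n$. Since $M\le Ld$, we have $E\eta_c\le K\sqrt{d/n}$. With known class probabilities, the expected gap to the best $G$-classifier is thus at most $K(\varepsilon+\sqrt{d/n})$.

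We turn to the loss against the Bayes classifier.

**Corollary 17** *In Theorem 16, let the true class probabilities and tables be plugged in. For a real potential $\Phi$ with $\|\Phi\|\le\varepsilon$, put $\xi_{c,i}=\sum_{A\ni i}\|\Phi_{c,A}-\Phi_A\|_\infty$. Then*

$$P(\hat c_B(X)=C)-P(\hat c_{\hat B}(X)=C)\le K\varepsilon+K\sum_cP(c)\Big(\sum_i\xi_{c,i}^2\Big)^{1/2}.$$

*If the omitted interactions are common to the classes, the loss is at most $K\varepsilon$.*

**Proof** We may assume $\varepsilon\le\delta/4$. The plug-in classifier for the densities $g_c^\Phi$ is a $G$-classifier, because the factor $e^\Phi$ cancels. By (1), it loses at most $\sum_cP(c)\|g_c^{\Phi_c}-g_c^\Phi\|_1$. In view of Theorem 16, it suffices to bound these norms.

Fix $c$, and put $\Xi=\Phi_c-\Phi$ and $\xi_i=\xi_{c,i}$. Assign each set $A$ with $\Xi_A\neq0$ to a member $i$ for which $\xi_i$ is largest. Let $\xi_i\Xi^{(i)}$ be the sum of the terms assigned to $i$, with $\Xi^{(i)}=0$ if there are none. The sup norms of the terms of $\Xi^{(i)}$ sum to at most one, and $\|\sum_j\pm\Xi^{(j)}\|\le1$ for all choices of signs.

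Under each density $g_c^{\Phi+t\Xi}$, $0\le t\le1$, the first part of (6) therefore gives

$$\sum_j|\operatorname{Cov}(\Xi^{(i)},\Xi^{(j)})|\le K .$$

Hence $\operatorname{Var}\Xi\le K\sum_i\xi_i^2$. The derivative of this density in $t$ has $\ell^1$ norm $E|\Xi-E\Xi|\le(\operatorname{Var}\Xi)^{1/2}$. Integration over $t$ completes the proof. ■

The remaining examples have two classes, and the upper sign refers to class 1.

**Example 5** *The order $\varepsilon$ is optimal.* Let $G$ be empty, $d=2$, and $f(x|c)\propto\exp(\pm x_1+\varepsilon x_1x_2)$ with $0<\varepsilon\le1$. Define $u$ by $\tanh u=\tanh1\,\tanh\varepsilon$, and let $\log(P(1)/P(2))=u-2$. The true log odds are $2x_1+u-2$, and the fit adds $2ux_2$. At $x=(1,-1)$ these are $u$ and $-u$ respectively. The loss is at least $P(2)f(x|2)(e^u-1)\ge\kappa\varepsilon$.

In the next three examples the classes are equally likely.

**Example 6** *The tables must be fitted.* Let

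$$f(x|c)\propto\exp\Big((1\pm d^{-1/4})\sum_ix_i+\varepsilon\sum_jx_{2j-1}x_{2j}\Big),$$

with $\varepsilon>0$ fixed and $d\to\infty$. The Bayes error tends to zero, and by Corollary 17 Naïve Bayes loses at most $K\varepsilon$.

If the interaction terms are merely deleted, the resulting rule compares $d^{-1}\sum_ix_i$ with a threshold tending to $\tanh1$. In both classes this average tends to $\sinh2/(\cosh2+e^{-2\varepsilon})>\tanh1$. The loss then tends to $1/2$.

**Example 7** *The graph cannot be an arbitrary directed acyclic graph.* Let $G$ consist of $d/3$ disjoint copies of $U\to W\leftarrow V$, and let $f(x|c)\propto\exp(\pm\varepsilon\sum_ju_jv_j)$. Both fits are uniform, so the plug-in classifier is correct with probability $1/2$.

Now change the tables of $W$. In class 1 use $1/2$ when $uv=1$ and $(2+w)/4$ when $uv=-1$, and exchange the two cases in class 2. The log likelihood ratio becomes $\sum_ju_jv_j\log(2/(2+w_j))$. Its terms are independent with mean $\pm\frac12\log(4/3)\tanh\varepsilon$. This classifier on the same graph is correct with probability tending to one.

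**Example 8** *Regularity cannot be dropped.* Let $G$ consist of two complete binary trees of depth $n$. Under $g$, let them carry independent symmetric Ising models with edge correlation $\theta\in(2^{-1/2},1)$. Let $Y$ and $Y'$ be the sums over their leaves, divided by $(2\theta)^n$. Put

$$v=\sum_{l\ge0}(2\theta^2)^{-l},\qquad b=\frac1{2v},\qquad\Phi_c=\pm bYY'.$$

Then $\|\Phi_c\|=b(2\theta^2)^{-n}\to0$. By symmetry, each tree has the same marginal law in the two classes $g^{\Phi_c}$. The plug-in classifier is therefore correct with probability $1/2$.

Hoeffding's lemma, applied level by level, gives $E_ge^{tY}\le e^{vt^2/2}$. Hence $E_ge^{bYY'}\le(1-v^2b^2)^{-1/2}\le2$. For the roots $\rho,\rho'$ we have $E_g\rho Y=1$, and so

$$E_g[\rho\rho'e^{bYY'}]=\sum_{l\ge0}\frac{b^l}{l!}(E_g\rho Y^l)^2\ge b .$$

Thus the correlation of the roots is at least $b/2$ in class 1 and at most $-b/2$ in class 2, while their means are zero. The $G$-classifier that chooses class 1 when $\rho+\rho'>1$ is correct with probability at least $1/2+b/8$, for every $n$.

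## 9. Summary

For regular networks we have determined the error of an approximation on decision regions, up to constants that do not depend on the number of features (Theorems 13 and 14). The proof rests on a smoothing inequality for arbitrary halfspaces that has no remainder term (Theorem 8).

It follows that a fitted decomposable network is within $K\varepsilon$ of every classifier with the same structure (Theorem 16). Against the Bayes classifier, only those omitted interactions that differ between the classes accumulate (Corollary 17).

We have not optimized the constants. They depend on the alphabet size, on the number of classes, and on the degree and strength of the retained network. In particular, the bounds are not uniform as table entries tend to zero.

## Appendix A. Proof of Proposition 4

The method is induction on angles (Barvinok, 2016). For the Ising model up to the uniqueness threshold, compare Liu et al. (2019).

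Choose $\theta>(q_0-1)\tanh J$ with $\gamma=1-(\nu-1)\theta>0$. Then choose $\alpha>0$ so small that

$$2\tan\big((q_0-1)\alpha/2\big)\tanh J\le\theta\alpha,\qquad\max(q,q_0)(1+\theta)\alpha\le1 .$$

Call a sum of terms *admissible* if it consists of constants, real functions of single features, interaction terms as in the proposition, and the terms of a complex potential of norm at most $\delta$. Deleting terms or fixing variables in them preserves admissibility. Let $\mathcal Z$ be the sum of its exponential over all states, and let $\mathcal Z_{i=a}$ be the part with $x_i=a$.

We prove two claims by induction on the number of features.

1. $\mathcal Z\ne0$.
2. If $i$ occurs in $n$ interaction terms, the angle between any two of the numbers $\mathcal Z_{i=a}$ is at most $(n\theta+\gamma)\alpha$.

The bound in the second claim is at most $\alpha$ for $n\le\nu-1$, and at most $(1+\theta)\alpha$ always. With no features the claims are trivial.

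Pass from $\mathcal Z_{i=a}$ to $\mathcal Z_{i=a'}$ by replacing $a$ with $a'$ in one term at a time. All intermediate sums are nonzero by induction. A real function of $x_i$ alone does not change the argument. Any other term $\Theta_A$ multiplies the sum by

$$\frac{\sum_ye^{\Theta_A(a',y)}z_y}{\sum_ye^{\Theta_A(a,y)}z_y}, \tag{10}$$

where $z_y$ is the current sum with this term deleted and $x_{A\setminus\{i\}}=y$. The $z_y$ are nonzero by induction. The angles between them are bounded by applying the second claim to one coordinate of $y$ at a time.

*A term of the complex potential.* The $z_y$ lie in a sector of angle at most one, so $|\sum z_y|\ge\frac12\sum|z_y|$. For small $\delta$, the argument of (10) is therefore at most $K_0\|\Theta_A\|_\infty$ in modulus, with $K_0$ absolute.

*An interaction term.* Each of its other features lies in at most $\nu-1$ remaining interaction terms. After a rotation we thus have $|\arg z_y|\le(q_0-1)\alpha/2$. The tangent of the argument of either sum in (10) is an average of the numbers $\tan\arg z_y$, with weights proportional to $e^{\Theta_A(\cdot,y)}\operatorname{Re}z_y$.

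The ratio of the two normalized weight vectors lies in an interval $[t,e^{4J}t]$ containing one. If $J=0$ they coincide. Otherwise, by convexity, their variation distance is at most

$$\frac{(e^{4J}t-1)(1-t)}{(e^{4J}-1)t}\le\tanh J .$$

The two tangents, and hence the two arguments, differ by at most $2\tan((q_0-1)\alpha/2)\tanh J\le\theta\alpha$.

The total change of argument is at most $n\theta\alpha+K_0\delta$. This proves the second claim once $\delta\le\gamma\alpha/K_0$. The numbers $\mathcal Z_{i=a}$ are nonzero and form pairwise angles of at most one, so their sum is nonzero. This proves the first claim, and $Z(\Phi)$ is a sum of this kind. ■
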